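# How far from commuting can the real and imaginary parts of a magnetic polarizability tensor be? Sharp commutator bounds at one frequency and over wide bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledger, Lionheart and Elgy have proposed the failure of the real and imaginary parts of the magnetic polarizability tensor (MPT) to commute as a feature for classifying objects in metal detection. The available estimates for the commutator grow linearly with frequency and contain unspecified constants. We determine how large it can be in the eddy current model. Write the MPT as $\mathcal M=\mathcal N^0+\mathcal R+\mathrm i\mathcal I$, where $\mathcal N^0=\mathcal M(0)$, and let $D=\mathcal M(0)-\mathcal M(\infty)$. At each frequency we find the least upper bound for $\|[\mathcal R,\mathcal I]\|_{op}$ in terms of $D$ and the object's slowest relaxation rate. It is cubic at low frequencies and never exceeds $\|D\|_{op}^2/(6\sqrt3)$. We then show that the highest level this norm can maintain throughout a band of logarithmic width $L$ is $(C_*+o(1))(\operatorname{tr}D)^2/L$ as $L\to\infty$, where
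$$C_*=\frac{\pi}{9\sqrt2\,\arccos(1/3)-4}\approx0.2693 .$$
The bounds hold for Lipschitz objects with piecewise constant conductivity and permeability. When size and conductivity are unrestricted, they are approached by connected, homogeneous, non-magnetic objects made of thin wire rings.

**Keywords:** matrix commutator; magnetic polarizability tensor; eddy current; metal detection; isoperimetric inequality; bandwidth limit.

**MSC Classification:** 15A45, 35Q61, 35R30, 49K21.

## 1 Introduction

To leading order, the response of a small conducting object to a metal detector is described by a complex symmetric rank two tensor, the MPT [3, 4]. Classifiers have mostly used the eigenvalues of its real and imaginary parts. Ledger, Lionheart and Elgy [1] observed that the two parts need not share principal axes. They introduced semi-metrics, among them the norm of the commutator, which approximate a small angle between the axes without computing eigenvectors. This raises two questions. How strong can the commutator be, and over how wide a range of frequencies can it stay strong?

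The closest results are Lemma 8.11 of Ledger and Lionheart [2], restated as Lemma 5.1 of [1], and its extension in Lemma 5.2 of [1]. For an object of size $\alpha$ at non-dimensional frequency $\nu$, they bound the entries of $[\mathcal R,\mathcal I]$, $[\mathcal N^0,\mathcal I]$ and $[\mathcal N^0+\mathcal R,\mathcal I]$ by $C\alpha^6\nu$. They also bound commutators formed at two different frequencies. The constants are unspecified, and the rates are not shown to be attained.

Sharp inequalities are known for commutators of general matrices [5, 6, 7]. Kittaneh's inequality for positive matrices [6], for example, gives $\|[\mathcal R,\mathcal I]\|_{op}\le\|D\|_{op}^2/4$. Such results treat the two matrices as unrelated, whereas $\mathcal R$ and $\mathcal I$ are built from the same modes. Milton and Putinar [11] note that the real and imaginary parts of the effective conductivity of a composite also need not commute. We know of no earlier sharp bound that uses the modal structure of the MPT.

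We obtain sharp bounds for all three commutators in Lemma 5.1 of [1], and for $[\mathcal N^0+\mathcal R,\mathcal I]$, in terms of the limiting tensors $\mathcal M(0)$, $\mathcal M(\infty)$ and the slowest relaxation rate (Theorems 5.2 and 6.2). The low frequency rate for $[\mathcal R,\mathcal I]$ improves from linear to cubic and no further. The linear rate in Lemma 5.2 of [1] cannot be improved for magnetic objects (Lemma 6.3). We also prove a gain–bandwidth limit, in the spirit of Bode and Fano [12], whose constant is exact for wide bands (Theorems 5.4 and 6.4).

Some of the tools are borrowed. The modal expansion of the MPT is due to [2]. Variance bounds for commutators appear in [8] and, for compressions of commuting operators, in the theory of joint quantum measurements [9, 10]. The ellipse in Lemma 3.1 was suggested by the Kiefer–Wolfowitz criterion for optimal designs [13]. The single pole model of a wire loop is classical [14].

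The paper is arranged as follows. Section 2 fixes notation. Section 3 proves two matrix inequalities, and Section 4 gives examples showing that they are optimal. Section 5 applies them to the MPT, and Section 6 constructs objects that approach the resulting bounds. The analysis of thin rings is in Appendix A.

## 2 Notation and definitions

- $\mathbb I$ is the identity matrix, $[A,B]=AB-BA$, and $\|\cdot\|_{op}$ is the operator norm.
- For real symmetric $3\times3$ matrices, the semi-metric of [1] is $d_C(A,B)=\sqrt2\,\|[A,B]\|_{op}$. Every entry of $[A,B]$ is at most $\|[A,B]\|_{op}$ in modulus, with equality for one entry in a suitable frame.
- For a positive semidefinite matrix $D$ with eigenvalues $d_1\ge d_2\ge\cdots$, we set
$$\Phi(D):=\tfrac12(d_1-\delta)\sqrt{d_1\delta},\qquad \delta:=\min(d_2,d_1/3).$$
Thus $\Phi(D)\le d_1^2/(3\sqrt3)$, with equality when $d_2\ge d_1/3$.
- $\theta_0:=\arccos(1/3)$, $T_0:=\frac12(3\theta_0-\sin\theta_0)$, $\kappa:=1/(3\sqrt2\,T_0)$ and $C_*=\pi\kappa/2$.
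- An *object* is a bounded open set $B\subset\mathbb R^3$ with Lipschitz boundary, on which the conductivity $\sigma$ and relative permeability $\mu_r$ are positive and piecewise constant. Outside $B$, $\sigma=0$ and $\mu_r=1$. We take $\mu_0=1$ and absorb $\alpha$ into $B$, so that $\nu=\sigma\omega$.

For real symmetric $A$, $a\in\mathbb R^3$ and $b\in\mathbb R$, we will often use
$$\|[A,aa^T]\|_{op}=|Aa\times a|\le|a|\,|(A-b\mathbb I)a| .\tag{1}$$

## 3 Two inequalities for commutators of symmetric matrices

### 3.1 Weighted sums of rank one matrices

**Lemma 3.1.** *Let $a_k\in\mathbb R^n$, $n\ge2$, with $D=\sum_ka_ka_k^T$ finite. Let $u_k,v_k$ be real numbers with*
$$u_k^2+u_kv_k+v_k^2\le u_k+v_k.\tag{2}$$
*Then $U=\sum_ku_ka_ka_k^T$ and $V=\sum_kv_ka_ka_k^T$ satisfy $\|[U,V]\|_{op}\le\Phi(D)$.*

*Proof.* With $s_k=u_k+v_k$ and $t_k=u_k-v_k$, condition (2) reads $3s_k^2+t_k^2\le4s_k$. Regard $s$ and $t$ as diagonal operators on $\ell^2$, and define $W:\mathbb C^n\to\ell^2$ by $(Wx)_k=a_k^Tx$. Then $W^*W=D$, $W^*sW=U+V$ and $W^*tW=U-V$.

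Let $x$ be a unit eigenvector of the skew-symmetric matrix $[U,V]$ for an eigenvalue of largest modulus, and put $y=Wx$. Since $[U+V,U-V]=-2[U,V]$,
$$\|[U,V]\|_{op}=|\operatorname{Im}\langle W^*sy,W^*ty\rangle| .$$
We may assume this is non-zero, so that $sy$ and $ty$ span a real plane. The vectors $y,sy,ty$ have real inner products with one another. Choose an orthonormal basis $f_1,f_2$ of the plane with $\langle y,f_2\rangle=0$, and put $p=\langle y,f_1\rangle$. The area $\mathcal A$ of the parallelogram spanned by $sy$ and $ty$ satisfies
$$\mathcal A\le\tfrac12(\|sy\|^2+\|ty\|^2)\le2\langle y,sy\rangle-\|sy\|^2=\|y\|^2-\|y-sy\|^2\le p^2 .$$
The second step uses (2). The last holds because $\|y-sy\|$ is at least the distance from $y$ to the plane.

Let $b_j=W^*f_j$, and let $\Gamma$ be the Gram matrix of $b_1,b_2$. Then
$$\|[U,V]\|_{op}=\mathcal A\,|\operatorname{Im}\Gamma_{12}|\le p^2|\Gamma_{12}|.$$
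As $\Gamma$ is a compression of $WW^*$, its eigenvalues $\delta_1\ge\delta_2$ satisfy $\delta_j\le d_j$. Write $g=\Gamma_{22}>0$. From $\langle x,b_1\rangle=p$ and $\langle x,b_2\rangle=0$ we obtain
$$p^2\le\operatorname{dist}(b_1,\mathbb Cb_2)^2=\delta_1\delta_2/g .$$
Also $|\Gamma_{12}|^2=(\delta_1-g)(g-\delta_2)$. The identity
$$(\delta_1-\delta_2)^2g^2-4\delta_1\delta_2(\delta_1-g)(g-\delta_2)=\big((\delta_1+\delta_2)g-2\delta_1\delta_2\big)^2,$$
which is a form of Wielandt's inequality, now gives
$$\|[U,V]\|_{op}\le\tfrac12(\delta_1-\delta_2)\sqrt{\delta_1\delta_2}.$$
The right side increases with $\delta_1$. For $\delta_1=d_1$, it increases with $\delta_2$ up to $d_1/3$ and then decreases. It is therefore at most $\Phi(D)$. ∎

The next result checks (2) for the rational weights that occur in the MPT.

**Lemma 3.2.** *Let $q(x)=(1-x)^2+cx$ with $c\ge1$, and let $f=(f_0+f_1x)/q$ and $g=(g_0+g_1x)/q$ have real coefficients. For $a_k$ as above and any $x_k\ge0$,*
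$$\Big\|\Big[\sum_kf(x_k)a_ka_k^T,\ \sum_kg(x_k)a_ka_k^T\Big]\Big\|_{op}\le\frac{|f_0g_1-f_1g_0|}{c}\,\Phi(D).$$

*Proof.* Take $u=(1-x)/q$ and $v=cx/q$. Then
$$u+v-u^2-uv-v^2=(c-1)\,x(1-x)^2/q^2\ge0 .$$
Since $1/q=u+v/c$ and $x/q=v/c$, the commutator equals $c^{-1}(f_0g_1-f_1g_0)[U,V]$, and Lemma 3.1 applies. ∎

In this proof, $(u,v)$ equals $(1,0)$ at $x=0$, equals $(0,1)$ at $x=1$, and tends to $(0,0)$ as $x\to\infty$.

### 3.2 Increasing paths of matrices

The wide band limit rests on the following inequality of isoperimetric type.

**Lemma 3.3.** *Let $S$ be a Lipschitz path of real symmetric $3\times3$ matrices on $[0,T]$ with $S(0)=0$. Suppose that, almost everywhere, $S'$ is positive semidefinite and $\operatorname{tr}S'=1$. Then*
$$\int_0^T\|[S,S']\|_{op}\,\mathrm dt\le\kappa T^2 .$$

*Proof.* By scaling we may take $T=T_0$. Change the parameter to $\theta\in[0,\theta_0]$ through $t=\frac12(3\theta-\sin\theta)$. Write $s=\sin\theta$, $c=\cos\theta$, and use a dot for $\mathrm d/\mathrm d\theta$. Then $\tau:=\operatorname{tr}\dot S=(3-c)/2$.

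Introduce the deviatoric part of $S$ and its invariants,
$$Y=S-\tfrac13t\,\mathbb I,\qquad h=\tfrac32\operatorname{tr}Y^2,\qquad k=\tfrac92\operatorname{tr}Y^3 .$$
As $Y$ is a traceless symmetric $3\times3$ matrix, $|k|\le h^{3/2}$. As $S$ is positive semidefinite, $h\le t^2$. Hence $z:=\sqrt h/s$ is bounded, and $|k|\le s^3z^3$.

Expand $\dot S$ in its eigenvectors and apply (1) to $Y$ with $b=\operatorname{tr}(Y\dot S)/\tau$. The Cauchy–Schwarz inequality gives
$$\|[S,\dot S]\|_{op}^2\le\mathcal V:=\tau\operatorname{tr}(Y^2\dot S)-\big(\operatorname{tr}(Y\dot S)\big)^2 .$$
Since $\dot h=3\operatorname{tr}(Y\dot S)$ and $\dot k=\frac{27}2\operatorname{tr}(Y^2\dot S)-3\tau h$, we have
$$\frac{9\mathcal V}{s^2}=\frac{3-c}{3s^2}\,\dot k+\frac{(3-c)^2}{2}\,z^2-\frac{\dot h^2}{s^2}.\tag{3}$$
For the last term we use Picone's identity, in the form
$$\dot h^2-2sc\,\frac{\mathrm d}{\mathrm d\theta}\Big(\frac{h^2}{s^2}\Big)=\Big(\dot h-\frac{2ch}s\Big)^2\ge0 .$$
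For the first term we note that
$$-\frac{\mathrm d}{\mathrm d\theta}\Big(\frac{3-c}{3s^2}\Big)=\frac{6c-c^2-1}{3s^3}>0\qquad\text{for }\tfrac13\le c<1 .$$
Integrate both terms by parts on $[\epsilon,\theta_0]$ and use $k\le s^3z^3$. The boundary terms at $\epsilon$ are $O(\epsilon)$, so
$$9\int_0^{\theta_0}\frac{\mathcal V}{s^2}\,\mathrm d\theta\le\Big[s\big(\tfrac89z^3-\tfrac23z^4\big)\Big]_{\theta=\theta_0}+\int_0^{\theta_0}\Big(\frac{6c-c^2-1}{3}z^3+\frac{(3-c)^2}2z^2-2z^4\Big)\mathrm d\theta .$$
The $z$-derivative of the boundary term is $\frac83sz^2(1-z)$, and that of the integrand is $z(1-z)\big(8z+(3-c)^2\big)$. Both expressions are therefore largest, for $z\ge0$, at $z=1$. The right side is thus at most
$$\tfrac29\sin\theta_0+\int_0^{\theta_0}\Big(\frac{13}6-c+\frac{c^2}6\Big)\mathrm d\theta=\tfrac32T_0 .$$
Finally, $\int_0^{\theta_0}s^2\,\mathrm d\theta=T_0/3$, and the Cauchy–Schwarz inequality gives
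$$\int_0^{\theta_0}\sqrt{\mathcal V}\,\mathrm d\theta\le\Big(\frac{T_0}6\cdot\frac{T_0}3\Big)^{1/2}=\kappa T_0^2 .\qquad∎$$

## 4 Illustrative examples for symmetric matrices

**Example 4.1 (equality in Lemma 3.1).** Let $D=\operatorname{diag}(d_1,d_2,d_3)$ and
$$a_\pm=\big(\sqrt{d_1/2},\ \pm\sqrt{\delta/2},\ 0\big)^T .$$
Give $a_+$ the weights $(u,v)=(1,0)$ and $a_-$ the weights $(0,1)$. Write the remainder $\operatorname{diag}(0,d_2-\delta,d_3)$ of $D$ as a sum of rank one matrices with weights $(0,0)$. By (1),
$$\|[U,V]\|_{op}=|a_+\cdot a_-|\,|a_+\times a_-|=\Phi(D).$$

**Example 4.2 (optimality of Lemma 3.3).** For $N>0$ and $\theta\in[0,\theta_0]$, let
$$a(\theta)=\big(\sqrt2\sin\tfrac\theta2\cos N\theta,\ \sqrt2\sin\tfrac\theta2\sin N\theta,\ \cos\tfrac\theta2\big)^T,\qquad S_N(\theta)=\int_0^\theta aa^T\,\mathrm d\theta' .$$
Then $|a|^2=(3-\cos\theta)/2$, so $\operatorname{tr}S_N(\theta_0)=T_0$. As $N\to\infty$, the oscillating terms average out and, uniformly in $\theta$,
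$$S_N(\theta)\to\tfrac12\operatorname{diag}(\theta-\sin\theta,\ \theta-\sin\theta,\ \theta+\sin\theta).$$
By (1), again uniformly,
$$\|[S_N,aa^T]\|_{op}\to\sin\theta\cdot\sqrt2\sin\tfrac\theta2\cos\tfrac\theta2=\sin^2\theta/\sqrt2 .\tag{4}$$
The integral of this limit over $[0,\theta_0]$ is $\kappa T_0^2$, so $\kappa$ cannot be reduced. Geometrically, the direction of $a$ spirals rapidly away from the third axis until it makes an angle of $45^\circ$ with it.

## 5 The MPT and bounds on its commutators

### 5.1 Modal form

As in [1, 2], let $\boldsymbol\theta^{(0)}_i$ solve the magnetostatic problem with $\boldsymbol\theta_i^{(0)}-\boldsymbol e_i\times\boldsymbol\xi=O(|\boldsymbol\xi|^{-1})$ at infinity. Let $\boldsymbol\theta_i^{(1)}$ be the decaying solution, divergence free outside $B$, of
$$\nabla\times\mu_r^{-1}\nabla\times\boldsymbol\theta_i^{(1)}=2\boldsymbol J_i,\qquad\boldsymbol J_i:=\tfrac12\mathrm i\omega\sigma\big(\boldsymbol\theta_i^{(0)}+\boldsymbol\theta_i^{(1)}\big).$$
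The MPT is $\mathcal M=\mathcal N^0+\mathcal R+\mathrm i\mathcal I$. Here $\mathcal N^0$ is real, symmetric and independent of $\omega$, it vanishes when $\mu_r\equiv1$, and
$$\mathcal R_{ij}=-\frac14\int_{\mathbb R^3}\mu_r^{-1}\nabla\times\overline{\boldsymbol\theta_i^{(1)}}\cdot\nabla\times\boldsymbol\theta_j^{(1)}\,\mathrm d\boldsymbol\xi,\qquad\mathcal I_{ij}=\frac1\omega\int_B\sigma^{-1}\overline{\boldsymbol J_i}\cdot\boldsymbol J_j\,\mathrm d\boldsymbol\xi .$$
We write $\tilde{\mathcal R}=\mathcal N^0+\mathcal R$ and, following [1],
$$\mathcal Z=[\mathcal R,\mathcal I],\qquad\mathcal Z^{(0)}=[\mathcal N^0,\mathcal I],\qquad\tilde{\mathcal Z}=[\tilde{\mathcal R},\mathcal I].$$

Let $\mathcal X(B)$ be the space of divergence free fields in $L^2(\mathbb R^3)^3$ that vanish outside $B$. For $\boldsymbol J\in\mathcal X(B)$, let $G\boldsymbol J$ be the finite energy, divergence free solution of $\nabla\times\mu_r^{-1}\nabla\times G\boldsymbol J=\boldsymbol J$. Define the inductance, resistance and moment by
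$$\ell(\boldsymbol J,\boldsymbol J')=\int_B G\boldsymbol J\cdot\boldsymbol J',\qquad r(\boldsymbol J,\boldsymbol J')=\int_B\sigma^{-1}\boldsymbol J\cdot\boldsymbol J',\qquad m_i(\boldsymbol J)=\frac12\int_B\boldsymbol\theta_i^{(0)}\cdot\boldsymbol J .$$
Integration by parts shows that, for compactly supported $\boldsymbol F\in\boldsymbol H(\mathrm{curl})$ and real $\boldsymbol J$,
$$\Big|\int_B\boldsymbol J\cdot\boldsymbol F\Big|\le\ell(\boldsymbol J,\boldsymbol J)^{1/2}\,\|\mu_r^{-1/2}\nabla\times\boldsymbol F\|_{L^2}.\tag{5}$$

The following is the expansion of [2, Section 8], written in terms of currents. We include its derivation because the variational formulae are needed later.

**Lemma 5.1.** *For every object there are relaxation rates $0<\gamma_1\le\gamma_2\le\cdots$ and vectors $a_n\in\mathbb R^3$ such that*
$$-\mathcal R=\sum_n\frac{\omega^2}{\gamma_n^2+\omega^2}\,a_na_n^T,\qquad\mathcal I=\sum_n\frac{\omega\gamma_n}{\gamma_n^2+\omega^2}\,a_na_n^T.\tag{6}$$
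*The matrix $D:=\sum_na_na_n^T=\mathcal N^0-\mathcal M(\infty)$ is finite. With $\Sigma:=\sum_na_na_n^T/\gamma_n$, $e\in\mathbb R^3$, and suprema over non-zero real $\boldsymbol J\in\mathcal X(B)$,*
$$\frac1{\gamma_1}=\sup\frac{\ell(\boldsymbol J,\boldsymbol J)}{r(\boldsymbol J,\boldsymbol J)},\qquad e^TDe=\sup\frac{(e\cdot m(\boldsymbol J))^2}{\ell(\boldsymbol J,\boldsymbol J)},\qquad e^T\Sigma e=\sup\frac{(e\cdot m(\boldsymbol J))^2}{r(\boldsymbol J,\boldsymbol J)}.\tag{7}$$

*Proof.* The form $\ell$ is positive definite and, by Rellich's theorem, compact relative to $r$. Hence $\mathcal X(B)$ has a real $\ell$-orthonormal eigenbasis with $r(\boldsymbol\phi_n,\cdot)=\gamma_n\ell(\boldsymbol\phi_n,\cdot)$. Setting $a_n=m(\boldsymbol\phi_n)$ gives (7). Applying (5) to a cut-off of $\boldsymbol\theta_i^{(0)}$ shows that $D$ is finite.

The field $\boldsymbol J_i$ lies in $\mathcal X(B)$, and $\boldsymbol\theta_i^{(1)}-2G\boldsymbol J_i$ is a gradient. Therefore
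$$\ell(\boldsymbol J_i,\boldsymbol J')+\frac{\mathrm i}\omega\,r(\boldsymbol J_i,\boldsymbol J')=-m_i(\boldsymbol J')\qquad\text{for all }\boldsymbol J'\in\mathcal X(B),\tag{8}$$
so $\boldsymbol J_i=\sum_n\frac{\mathrm i\omega}{\gamma_n-\mathrm i\omega}(a_n)_i\boldsymbol\phi_n$. Substituting this in $\mathcal R_{ij}=-\ell(\overline{\boldsymbol J_i},\boldsymbol J_j)$ and $\mathcal I_{ij}=r(\overline{\boldsymbol J_i},\boldsymbol J_j)/\omega$ gives (6). ∎

Note also that $(\mathcal R+\mathrm i\mathcal I)_{ij}=m_i(\boldsymbol J_j)$. To treat $\tilde{\mathcal Z}$ we use
$$\tilde D:=\lambda_{\max}(\mathcal N^0)\,\mathbb I-\mathcal M(\infty),$$
which equals $D$ for a non-magnetic object.

### 5.2 Bounds at fixed frequencies

**Theorem 5.2.** *Let $\omega>0$ and $0<\omega_1<\omega_2$. Put*
$$\rho=\sqrt{\gamma_1^2+\omega^2},\quad\rho_j=\sqrt{\gamma_1^2+\omega_j^2},\quad\eta=\frac12\Big(\frac{\omega_1}{\omega_2}+\frac{\omega_2}{\omega_1}\Big),\quad\zeta=\frac{\eta+\sqrt{\eta^2+8}}2 .$$
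*Every object satisfies*
$$\|\mathcal Z(\omega)\|_{op}\le\frac{\omega^3}{2\rho^2(\rho+\gamma_1)}\,\Phi(D),\tag{9a}$$
$$\|[\mathcal R(\omega_1),\mathcal R(\omega_2)]\|_{op}\le\frac{\omega_1^2\omega_2^2\,(\rho_2-\rho_1)}{\rho_1^2\rho_2^2\,(\rho_2+\rho_1)}\,\Phi(D),\tag{9b}$$
$$\|[\mathcal I(\omega_1),\mathcal I(\omega_2)]\|_{op}\le\frac{\sqrt{(\eta^2-1)(\zeta^2-1)}}{(\eta+\zeta)^2}\,\Phi(D),\tag{9c}$$
$$\|\tilde{\mathcal Z}(\omega)\|_{op}\le\tfrac12\Phi(\tilde D).\tag{9d}$$

*Proof.* For (9a), write each rate as $\gamma=\gamma_1+\rho x$ with $x\ge0$. Then $\gamma^2+\omega^2=\rho^2q(x)$, where $q$ is as in Lemma 3.2 with $c=2+2\gamma_1/\rho$. The weights in (6) are $\omega^2/(\rho^2q)$ and $\omega(\gamma_1+\rho x)/(\rho^2q)$. Hence $f_0g_1-f_1g_0=\omega^3/\rho^3$, and Lemma 3.2 gives the result.

For (9b), write $\gamma^2=\gamma_1^2+\rho_1\rho_2x$ and $p=\rho_2/\rho_1$. Take $q=(1+px)(1+x/p)$, for which $c=2+p+1/p$. The weights are
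$$\frac{\omega_1^2}{\rho_1^2}\,\frac{1+x/p}q\qquad\text{and}\qquad\frac{\omega_2^2}{\rho_2^2}\,\frac{1+px}q .$$
Lemma 3.2 gives the result, since $(p-1/p)/c=(p-1)/(p+1)$.

For (9c), write $\eta=\cosh2a$ and $\zeta=\cosh2b$ with $a,b>0$, and let $x=\log(\gamma/\sqrt{\omega_1\omega_2})$. The weights are $\iota_1=1/(2\cosh(x+a))$ and $\iota_2=1/(2\cosh(x-a))$. Define
$$s=\frac{(\eta+\zeta)\cosh x}{(\eta+\cosh2x)\cosh b},\qquad t=s\,\frac{\tanh x}{\tanh b},$$
so that
$$\iota_2+\iota_1=\frac{2\cosh a\cosh b}{\eta+\zeta}\,s,\qquad\iota_2-\iota_1=\frac{2\sinh a\sinh b}{\eta+\zeta}\,t .$$
Using $\eta=\zeta-2/\zeta$, and comparing coefficients of powers of $\cosh x$, we find
$$4s-3s^2-t^2=\frac{8s\,(\cosh x-\cosh b)^2(\cosh x+\zeta^{-1}\cosh b)}{(\eta+\cosh2x)\cosh x}\ge0 .$$
Thus $u=(s+t)/2$ and $v=(s-t)/2$ satisfy (2). The commutator is $\pm\sinh2a\,\sinh2b\,(\eta+\zeta)^{-2}[U,V]$, and Lemma 3.1 applies.

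For (9d), the matrix $\lambda_{\max}(\mathcal N^0)\mathbb I-\mathcal N^0$ is positive semidefinite. Write it as a sum of rank one matrices, and add these to (6) as modes of rate zero. This replaces $-\mathcal R$ by $\lambda_{\max}(\mathcal N^0)\mathbb I-\tilde{\mathcal R}$ and $D$ by $\tilde D$, and leaves $\mathcal I$ unchanged. The proof of (9a) then applies with $\gamma_1=0$. ∎

**Remark 5.3.** In particular,
$$\|\mathcal Z(\omega)\|_{op}\le\min\Big(1,\frac{\omega^3}{2\gamma_1^3}\Big)\frac{\|D\|_{op}^2}{6\sqrt3}.$$
For a non-magnetic object inside a ball of radius $\alpha$, (7) bounds $D$ by its value $2\pi\alpha^3\mathbb I$ for the ball. Then $\|\mathcal Z\|_{op}\le2\pi^2\alpha^6/(3\sqrt3)$ for every shape, conductivity and frequency. Bound (9c) does not use $\gamma_1$, so at low frequencies it complements the $O(\omega_1\omega_2)$ estimate of [2] without replacing it.

### 5.3 Bounds over a band of frequencies

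For $L>0$, define
$$\beta(L):=\sup_{\text{objects}}\ \min_{\omega_0\le\omega\le e^L\omega_0}\frac{\|\mathcal Z(\omega)\|_{op}}{(\operatorname{tr}D)^2}.$$
Rescaling $\sigma$ shows that $\beta$ does not depend on $\omega_0$.

**Theorem 5.4.** *For all $L>0$ we have $\beta(L)\le\pi/(4L)$. For $L>16$,*
$$\beta(L)\le\frac{C_*+4L^{-1/2}}{L-4\sqrt L}.\tag{10}$$
*The same bounds hold if $\mathcal Z$ and $D$ are replaced by $\tilde{\mathcal Z}$ and $\tilde D$.*

*Proof.* We use only the form (6), so we may normalise $\operatorname{tr}D=1$. Put $x=\log\omega$. The weight of a mode in $\mathcal I$ is $1/(2\cosh(x-\log\gamma_n))$, whose integral over $x\in\mathbb R$ is $\pi/2$. The eigenvalues of $\mathcal R$ lie in $[-1,0]$, so (1) with $b=-\frac12$ gives $\|\mathcal Z\|_{op}\le\frac12\operatorname{tr}\mathcal I$. Hence $\int\|\mathcal Z\|_{op}\,\mathrm dx\le\pi/4$, which proves the first bound.

For (10), divide $[0,1]$ into consecutive intervals of lengths $|a_n|^2$. On the $n$th, set $S'(t)=a_na_n^T/|a_n|^2$ and $y(t)=\log\gamma_n$. With $S(0)=0$, the path $S$ satisfies the hypotheses of Lemma 3.3, and $y$ is non-decreasing. Now
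$$-\mathcal R=\int_0^1p(t)S'(t)\,\mathrm dt,\qquad\mathcal I=\int_0^1\iota(t)S'(t)\,\mathrm dt,$$
where $p(t)=(1+e^{2(y(t)-x)})^{-1}$ and $\iota(t)=1/(2\cosh(x-y(t)))$. Writing $\mathcal R=-S(t)+(\mathcal R+S(t))$ and using (1), we get
$$\|\mathcal Z\|_{op}\le\int_0^1\iota(t)\,\|[S,S'](t)\|_{op}\,\mathrm dt+\int_0^1\!\!\int_0^1\iota(t)\,|\mathbf 1_{t'<t}-p(t')|\,\mathrm dt'\mathrm dt .\tag{11}$$

We claim that the last integrand is at most $e^{-|x-y|/2}e^{-|x-y'|/2}$, where $y=y(t)$ and $y'=y(t')$. If $|x-y'|\le|x-y|$, this follows from $\iota(t)\le e^{-|x-y|}$. Otherwise there are two cases:

- $y'<\min(x,y)$, so that $t'<t$ and $1-p(t')\le e^{-2|x-y'|}$;
- $y'>\max(x,y)$, so that $t'>t$ and $p(t')\le e^{-2|x-y'|}$.

The claim follows in both. The double integral in (11) is therefore at most $g(x)^2$, where
$$g(x)=\int_0^1e^{-|x-y(t)|/2}\,\mathrm dt,\qquad\int_{\mathbb R}g\,\mathrm dx=4 .$$
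Let $E$ be the set of $x$ in the band for which $g(x)\le L^{-1/2}$. Then $|E|\ge L-4\sqrt L$ and $\int_Eg^2\,\mathrm dx\le4L^{-1/2}$. Integrating (11) over $E$ and applying Lemma 3.3 gives
$$(L-4\sqrt L)\min_{\text{band}}\|\mathcal Z\|_{op}\le\frac\pi2\kappa+4L^{-1/2},$$
which is (10).

For $\tilde{\mathcal Z}$, add the extra modes used for (9d) with a positive rate, and let this rate tend to zero. ∎

## 6 Objects that approach the bounds

### 6.1 Assemblies of wire rings

We call an object *simple* if it is connected, has constant conductivity and has $\mu_r\equiv1$. The next lemma is proved in Appendix A.

**Lemma 6.1.** *Let $b_1,\dots,b_N\in\mathbb R^3$ be non-zero and let $\hat\gamma_1,\dots,\hat\gamma_N>0$. There is a sequence of simple objects along which*
$$\gamma_1\to\min_j\hat\gamma_j,\qquad D\to\sum_jb_jb_j^T,\qquad\mathcal M(\omega)\to\sum_j\frac{\mathrm i\omega}{\hat\gamma_j-\mathrm i\omega}\,b_jb_j^T,$$
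*the last locally uniformly in $\omega>0$.*

Each object consists of $N$ thin circular rings, with axes parallel to the $b_j$, placed far apart and joined by thin rods. Size and conductivity are unbounded along the sequence.

### 6.2 Fixed frequencies

**Theorem 6.2.** *Fix the frequencies, a positive definite matrix $D_*$ and a number $\gamma_*>0$. For each of (9a)–(9d), there is a sequence of simple objects with $D\to D_*$ along which the ratio of the two sides tends to one. For (9a) and (9b), we may also require $\gamma_1\to\gamma_*$.*

*Proof.* Use the vectors of Example 4.1, in an eigenbasis of $D_*$. Let the rates of the modes in the remainder tend to infinity, so that their weights $(u,v)$ tend to $(0,0)$. Give $a_+$ and $a_-$ the following rates, with $\rho$ and $\rho_j$ evaluated at $\gamma_1=\gamma_*$ and $b$ as in the proof of (9c).

| Bound | Rate of $a_+$ | Rate of $a_-$ |
|---|---|---|
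| (9a) | $\gamma_*$ | $\gamma_*+\rho$ |
| (9b) | $\gamma_*$ | $(\gamma_*^2+\rho_1\rho_2)^{1/2}$ |
| (9c) | $e^{b}\sqrt{\omega_1\omega_2}$ | $e^{-b}\sqrt{\omega_1\omega_2}$ |
| (9d) | tending to $0$ | $\omega$ |

The weights used in the proof of Theorem 5.2 are then $(1,0)$ and $(0,1)$, in the limit in the case of (9d). By Example 4.1, equality holds in the limit. Lemma 6.1 and a diagonal argument complete the proof. ∎

The exponents at low frequency can also be settled using single objects.

**Lemma 6.3.** *There is a simple object for which $\omega^{-3}\mathcal Z(\omega)$ has a non-zero limit as $\omega\to0$. There is a magnetic object, with two components, for which $\omega^{-1}\mathcal Z^{(0)}(\omega)$ and $\omega^{-1}\tilde{\mathcal Z}(\omega)$ have a non-zero limit.*

*Proof.* Apply Lemma 6.1 to two modes with distinct rates, where $b_1$ and $b_2$ are neither parallel nor orthogonal. The limiting commutator is
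$$\pm\frac{\omega^3(\hat\gamma_2-\hat\gamma_1)}{(\hat\gamma_1^2+\omega^2)(\hat\gamma_2^2+\omega^2)}\,[b_1b_1^T,b_2b_2^T].$$
Along the sequence, $D$ is bounded and $\gamma_1$ is bounded below. By (6), the functions $\mathcal Z(\omega)$ are analytic and uniformly bounded on a fixed complex disc about $0$. By Vitali's theorem their Taylor coefficients converge, so the cubic coefficient is eventually non-zero. The lower coefficients vanish by (9a).

For the second statement, (6) shows that both limits equal $[\mathcal N^0,\Sigma]$. Take a homogeneous prolate spheroid with $\mu_r>1$, and a thin non-magnetic ring whose axis makes an angle of $45^\circ$ with that of the spheroid. The ring affects neither $\boldsymbol\theta_i^{(0)}$ nor $\mathcal N^0$. The latter is the Pólya–Szegő tensor of the spheroid [15], so it has a simple eigenvalue along the spheroid's axis.

By (7), $\Sigma$ is a sum of contributions from the two components. That of the spheroid commutes with $\mathcal N^0$ by axial symmetry. As the ring is moved away, its contribution tends to that of an isolated ring, because $\boldsymbol\theta_i^{(0)}-\boldsymbol e_i\times\boldsymbol\xi$ decays. By (13) in Appendix A, this limit has a simple eigenvalue along the ring's axis, so it does not commute with $\mathcal N^0$. ∎

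**Remark.** The extremal objects lie well outside the small angle regime of [1]. Take modes $\sqrt{2/3}\,(\cos\varphi,\sin\varphi,0)^T$ with $\varphi=60^\circ,0^\circ,120^\circ$ and rates tending to $0,\omega,\infty$, respectively. Add the mode $(0,0,1)^T$ with rate $\omega$. Then $D=\mathbb I$ and, in the limit,
$$-\mathcal R=\begin{pmatrix}1/2&\sqrt3/6&0\\ \sqrt3/6&1/2&0\\0&0&1/2\end{pmatrix},\qquad\mathcal I=\operatorname{diag}(1/3,\,0,\,1/2).$$
Here $\|\mathcal Z\|_{op}=1/(6\sqrt3)$ and all eigenvalue gaps are at least $1/6$. The smallest rotation between the two sets of principal axes is through $\pi/4$. A large angle therefore need not be a symptom of close eigenvalues.

### 6.3 Wide bands

**Theorem 6.4.** *We have*
$$\lim_{L\to\infty}L\,\beta(L)=C_*=\frac\pi{9\sqrt2\,\arccos(1/3)-4}.$$
*The limit is the same if the supremum is restricted to simple objects, or if $\mathcal Z$ and $D$ are replaced by $\tilde{\mathcal Z}$ and $\tilde D$.*

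*Proof.* By Theorem 5.4, it is enough to prove the lower bound for simple objects, for which $\tilde{\mathcal Z}=\mathcal Z$ and $\tilde D=D$. Let
$$\psi(\theta)=\frac1{\sqrt2}\int_0^\theta\sin^2\theta'\,\mathrm d\theta',\qquad\text{so that}\quad\psi(\theta_0)=\kappa T_0^2 .$$
Fix a small $\epsilon>0$. By (4), we can choose $N$ in Example 4.2 so that
$$\|[S_N,aa^T]\|_{op}\ge(1-\epsilon)\psi'\qquad\text{on }[\epsilon,\theta_0-\epsilon].$$
Given $L$, put
$$K=\frac L{\psi(\theta_0-\epsilon)-\psi(\epsilon)},\qquad\gamma(\theta)=\omega_0\,e^{K(\psi(\theta)-\psi(\epsilon))}.$$
Then $\gamma$ maps $[\epsilon,\theta_0-\epsilon]$ onto the band. Consider the continuous family of modes
$$\mathcal R+\mathrm i\mathcal I=\int_0^{\theta_0}\frac{\mathrm i\omega}{\gamma(\theta')-\mathrm i\omega}\,a(\theta')a(\theta')^T\,\mathrm d\theta',\tag{12}$$
for which $\operatorname{tr}D=T_0$. Evaluate it at $\omega=\gamma(\theta)$ and let $K\to\infty$. The weight in $-\mathcal R$ tends to $\mathbf 1_{\theta'<\theta}$. The weight in $K\mathcal I$ is $K/\big(2\cosh K(\psi(\theta)-\psi(\theta'))\big)$, an approximate identity of mass $\pi/2$ in the variable $\psi$. Hence, uniformly for $\theta\in[\epsilon,\theta_0-\epsilon]$,
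$$-\mathcal R\to S_N(\theta),\qquad K\mathcal I\to\frac\pi2\,\frac{a(\theta)a(\theta)^T}{\psi'(\theta)} .$$
It follows that
$$\liminf_{L\to\infty}\ L\min_{\text{band}}\frac{\|\mathcal Z\|_{op}}{T_0^2}\ge\frac\pi2(1-\epsilon)\,\frac{\psi(\theta_0-\epsilon)-\psi(\epsilon)}{T_0^2}.$$
For each fixed $L$, Riemann sums approximate (12) uniformly on the band, and also approximate its matrix $D$. By Lemma 6.1, so do simple objects. The right side above is therefore a lower bound for $\liminf L\beta(L)$, and it tends to $\pi\kappa/2=C_*$ as $\epsilon\to0$. ∎

## 7 Conclusion

At a given frequency, the least upper bound for the commutator of $\mathcal R$ and $\mathcal I$, in terms of $D$ and the slowest relaxation rate, is (9a). It is approached when just two tilted rings respond. The linear estimate in Lemma 5.1 of [1] can be improved to a cubic one and no further, while that in Lemma 5.2 has the correct order at low frequencies.

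Over a wide band, the level that the commutator can maintain falls off as $C_*(\operatorname{tr}D)^2/L$. This is approached by rings whose axes follow a spiral. Any classifier that needs the commutator to stay above a noise level throughout a band is subject to the limits of Theorem 5.4.

The sharpness statements allow arbitrary shapes, sizes and conductivities. We have not determined the best constants for convex objects or for objects confined to a given ball, nor the exact value of $\beta(L)$ for finite $L$.

## Appendix A: Proof of Lemma 6.1

All objects here are non-magnetic. Thus $G$ is convolution with $1/(4\pi|\boldsymbol\xi|)$, the form $\ell$ is the inner product of $\dot H^{-1}(\mathbb R^3)$, and $m(\boldsymbol J)=\frac12\int\boldsymbol\xi\times\boldsymbol J$. The moment does not depend on the origin, since $\int\boldsymbol J=0$. If $\boldsymbol F$ is compactly supported and agrees on $B$ with $\frac12e\times\boldsymbol\xi$ plus the gradient of a polynomial, then (5) and (7) give
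$$e^TDe\le\|\nabla\times\boldsymbol F\|_{L^2}^2 .$$

**Step 1: one ring.** Let $\varrho$ be the distance to the unit circle in the plane $\xi_3=0$. Take $B=\{\varrho<\epsilon\}$ and $\sigma=1$, and let $\epsilon\to0$. Put
$$\Lambda=\log(1/\epsilon),\qquad c_\epsilon=\pi^2/\Lambda,\qquad g_\epsilon=2/(\epsilon^2\Lambda).$$

By Schur's test,
$$\frac1{\gamma_1}\le\sup_{\boldsymbol x\in B}\int_B\frac{\mathrm d\boldsymbol y}{4\pi|\boldsymbol x-\boldsymbol y|}=\tfrac12\epsilon^2(\Lambda+O(1))=\frac{1+o(1)}{g_\epsilon}.$$
Indeed, the part of $B$ within azimuthal distance $4\epsilon$ of $\boldsymbol x$ contributes $O(\epsilon^2)$. The rest contributes $\frac12\epsilon^2\int_{4\epsilon}^\pi\mathrm d\varphi/(2\sin\frac\varphi2)+O(\epsilon^2)$.

Let $\chi$ equal $1$ for $\varrho\le\epsilon$, equal $\log(2\varrho)/\log(2\epsilon)$ for $\epsilon\le\varrho\le\frac12$, and vanish otherwise. Then
$$\|\chi\|_{L^2}+\|\varrho\nabla\chi\|_{L^2}=O(1/\Lambda),\qquad\|\nabla\chi\|_{L^2}^2=(4\pi^2+o(1))/\Lambda .$$
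The field $\boldsymbol F=\frac12\chi\,\boldsymbol e_3\times\boldsymbol\xi$ gives $D_{33}\le(1+o(1))c_\epsilon$. For a unit vector $e\perp\boldsymbol e_3$, the field $\xi_3\,e\times\boldsymbol e_3$ has curl $e$ and size at most $\varrho$. Multiplying it by $\chi$ gives $e^TDe=O(\Lambda^{-2})=o(c_\epsilon)$.

The restriction of $\frac12\boldsymbol e_3\times\boldsymbol\xi$ to $B$ belongs to $\mathcal X(B)$. By (7),
$$\Sigma_{33}=\|\tfrac12\boldsymbol e_3\times\boldsymbol\xi\|^2_{L^2(B)}=(1+o(1))\frac{c_\epsilon}{g_\epsilon},\qquad e^T\Sigma e\le\|\xi_3\|_{L^2(B)}^2=O(\epsilon^4)\quad(e\perp\boldsymbol e_3).\tag{13}$$

Set $w_n=(a_n)_3^2/c_\epsilon$ and $x_n=g_\epsilon/\gamma_n$. We have shown that
$$\sum_nw_n\le1+o(1),\qquad0<x_n\le x_1\le1+o(1),\qquad\sum_nw_nx_n\to1 .$$
These force $\sum_nw_n\to1$, $x_1\to1$ and $\sum_nw_n|1-x_n|\to0$. By the Cauchy–Schwarz inequality, all entries of $D$ and $\mathcal M$ other than the $(3,3)$ entry are $o(c_\epsilon)$. Consequently, locally uniformly in $\omega$,
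$$\frac{\gamma_1}{g_\epsilon}\to1,\qquad\frac D{c_\epsilon}\to\boldsymbol e_3\boldsymbol e_3^T,\qquad\frac{\mathcal M(g_\epsilon\omega)}{c_\epsilon}\to\frac{\mathrm i\omega}{1-\mathrm i\omega}\,\boldsymbol e_3\boldsymbol e_3^T .$$

Dilating the ring by a factor $\alpha$ and giving it conductivity $\sigma$ multiplies each $a_na_n^T$ by $\alpha^3$ and divides each rate by $\sigma\alpha^2$. The function $g_\epsilon c_\epsilon^{2/3}$ is continuous and tends to infinity as $\epsilon\to0$. For every large $\sigma$ we can therefore choose $\epsilon_j$ and $\alpha_j$ with
$$\alpha_j^3c_{\epsilon_j}=|b_j|^2,\qquad g_{\epsilon_j}=\sigma\alpha_j^2\hat\gamma_j,$$
and $\epsilon_j\to0$ as $\sigma\to\infty$. After rotation, we have $N$ rings of the same conductivity, the $j$th of which approximates the $j$th prescribed mode.

**Step 2: several rings.** Fix $\sigma$, and translate the rings so that their mutual distances are at least $R$. The space $\mathcal X(B)$ is the direct sum of the spaces of the rings. The form $r$ has no cross terms, and $m$ is additive.

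Let $\boldsymbol J$ and $\boldsymbol J'$ be supported in different rings. Apply (5) to cut-offs of the kernel of $G$ and of its derivatives. This shows that $G\boldsymbol J$ and its gradient are $O(1/R)\,\ell(\boldsymbol J,\boldsymbol J)^{1/2}$ near the second ring. A second application of (5) gives
$$|\ell(\boldsymbol J,\boldsymbol J')|\le O(1/R)\,\ell(\boldsymbol J,\boldsymbol J)^{1/2}\ell(\boldsymbol J',\boldsymbol J')^{1/2}.$$
So $\ell$ differs from the direct sum of the individual forms by a relative error $O(1/R)$. By (7), as $R\to\infty$, the rate $\gamma_1$ tends to the least of the individual values and $D$ tends to their sum. The sesquilinear form associated with (8) has real part $\ell$ on the diagonal, so it is coercive uniformly in $\omega$. Hence $\mathcal M$ also tends to the sum of the individual tensors, uniformly in $\omega$.

Let $B^+$ denote the same assembly with the wire radii doubled. Since $c_{2\epsilon}/c_\epsilon\to1$, taking $\sigma$ and then $R$ large also makes $D(B^+)$ close to $\sum_jb_jb_j^T$.

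**Step 3: joining the rings.** Fix $\sigma$ and $R$. Join the rings by finitely many disjoint smooth arcs that meet their surfaces orthogonally. Let $B_k$ be a decreasing sequence of connected Lipschitz sets, obtained by adding to $B$ tubes about these arcs whose radii tend to zero.

The arcs and $\partial B$ have measure zero, so $\bigcap_k\mathcal X(B_k)=\mathcal X(B)$. The orthogonal projections $\Pi_k$ of $L^2(B_1)^3$ onto $\mathcal X(B_k)$ therefore converge strongly to the projection $\Pi$ onto $\mathcal X(B)$. Since $G$ is compact on $L^2(B_1)^3$, we have $\Pi_kG\Pi_k\to\Pi G\Pi$ in norm. By (7) and (8), $\gamma_1(B_k)\to\gamma_1(B)$, and the MPTs converge locally uniformly in $\omega$.

It remains to control $D$. By (7), $e^TD(B_k)e$ decreases with $k$ and is at least $e^TD(B)e$. Choose $\boldsymbol J_k\in\mathcal X(B_k)$ with $\ell(\boldsymbol J_k,\boldsymbol J_k)=1$ such that $(e\cdot m(\boldsymbol J_k))^2$ tends to $\lim_ke^TD(B_k)e$. Let $\boldsymbol J$ be a weak limit point in $\dot H^{-1}$. It is divergence free and supported in the union of $\overline B$ and the arcs. The moments converge along the subsequence, because all supports lie in one compact set.

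Smooth arcs in $\mathbb R^3$ have zero $H^1$ capacity, so $\boldsymbol J$ is supported in $\overline B$. A radial mollification of $\boldsymbol J$ at a small scale belongs to $\mathcal X(B^+)$, has the same moment, and has $\ell$-norm at most one. Therefore
$$e^TD(B)e\le\lim_ke^TD(B_k)e\le e^TD(B^+)e .$$
Choosing $\sigma$, then $R$, then $k$ sufficiently large completes the proof. ∎
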